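\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\step}[1]{\medskip\noindent{\bf #1} }
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Span}{span}

\begin{document}

\title{Canonical forms for strongly balanced polynomial systems with at most three visible observables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Belabbas showed that a polynomial system with a balanced super-linearization and one visible observable is a cascade of two linear blocks. We call a system strongly balanced if its visible observables evolve as they would under the linear part of the drift alone. This is equivalent to being balanced when there is one visible observable, and also when the nonlinear term is homogeneous. We classify the strongly balanced systems with at most three visible observables, in every dimension and degree. A birational change of variables turns each of them into a cascade of affine blocks. Every block of new variables is linear in the state, with coefficients depending on the earlier blocks, except for one quadratic variable that can be needed with three visible observables. With four, this canonical form fails. We also show that a system with two visible observables that is merely balanced need not have any autonomous linear part.
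\end{abstract}

\section{Introduction}

Since the work of Koopman~\cite{koopman} and Carleman~\cite{carleman}, nonlinear systems have been studied through the linear dynamics they induce on functions of the state. When finitely many such functions, called observables, close up with the state into a linear system, the original system is called super-linearizable. Linear design methods then apply exactly, and one would like to know which dynamics can occur.

Belabbas and Chen~\cite{bc} gave a sufficient condition for super-linearizability in terms of a weighted graph. Harshana and Belabbas~\cite{hb} studied its invariance under polynomial automorphisms. Shang, Haseli, Cort\'es and Zheng~\cite{shang} characterized the discrete-time control systems that have linear embeddings, and Yin and Chen~\cite{yc} studied the inverse problem with a single observable. The work closest to ours is~\cite{canon}, which proposes to classify systems by their number of \emph{visible} observables~\cite{visible}. These are the observables that appear in the vector field; the others are \emph{hidden}.

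The control vector field of a super-linearizable system is constant~\cite{visible}. With the origin as an equilibrium, we therefore study
\begin{equation}\label{eq:sys}
\dot x=Ax+h(x)+Bu,\qquad x\in\R^n,
\end{equation}
where $h\ne0$ is a polynomial map without constant or linear terms. A super-linearization is \emph{balanced} if no observable has degree above $\deg h$. For balanced systems with one visible observable, it is shown in~\cite{canon} that $h$ depends only on linear coordinates whose dynamics is linear and autonomous. It is also stated there, without proof, that this form extends to several visible observables.

Taken literally, the extension is false. With $J:=x_4+2x_2^2-3x_1x_3$, the system
\begin{equation}\label{eq:bad}
\dot x_1=x_2,\qquad \dot x_2=x_3,\qquad \dot x_3=J,\qquad \dot x_4=3x_1J-x_2x_3
\end{equation}
is balanced, has two visible observables, and has no autonomous linear part (Proposition~\ref{prop:sharp}). What fails here is the identity on which the proof in~\cite{canon} rests: the visible observables evolve as they would under $\dot x=Ax$. We call the systems that satisfy it \emph{strongly balanced}. They include all systems treated in~\cite{canon} and all balanced systems whose nonlinear term is homogeneous.

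Two new phenomena occur in this class. The first is seen in the familiar example
\begin{equation}\label{eq:two}
\dot w_1=\dot w_2=0,\qquad \dot x_i=w_i(w_2x_1-w_1x_2),\quad i=1,2.
\end{equation}
This system becomes a cascade when $x_2$ is replaced by $w_2x_1-w_1x_2$. The new variable is linear in $x$, but its coefficients depend on the autonomous variables $w$. For the second phenomenon, set $Q:=z+a_1b_2-a_2b_1$ and consider
\begin{equation}\label{eq:three}
\dot a_1=a_2,\quad \dot a_2=Q^2,\quad \dot b_1=b_2,\quad \dot b_2=Q^3,\quad \dot z=Q^2(b_1-Qa_1).
\end{equation}
This system has three visible observables and the following features.
\begin{enumerate}
\item No linear coordinates evolve linearly and autonomously.
\item The quadratic function $Q$ does: $\dot Q=0$.
\item Once $Q$ is given, the rest is a cascade as before. The variables $\eta_i:=b_i-Qa_i$ satisfy $\dot\eta_1=\eta_2$ and $\dot\eta_2=0$, and the nonlinear term depends only on $Q$ and $\eta$.
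\end{enumerate}

We prove that for strongly balanced systems with at most three visible observables nothing else can happen, whatever the dimension, the degree and the number of hidden observables. We also show that the bound three is sharp.

When $A=0$ and $B=0$, strong balance says that $x+h(x)$ is a \emph{quasi-translation}. These maps were studied by Gordan and Noether~\cite{gn} and by de Bondt~\cite{db06,dbhess,db5}. We use their result in dimension three, and the use of a quadratic invariant in~\eqref{eq:three} is modeled on \cite[Example~1.3]{db5}. With $A=0$, three visible observables never require a quadratic variable. It is forced by the interaction of $h$ with the linear part, which is the main object of our proof.

\section{Preliminaries}

For a vector field $f$ and a scalar or vector-valued function $F$, we write $dF:=\frac{\partial F}{\partial x}$ and $\cL_fF:=dF\,f$. We denote by $\R(\xi)$ the field of rational functions of a tuple $\xi$. A property holds \emph{generically} if it holds outside the zero set of a nonzero analytic function. For a nonzero vector $v$, the corresponding point of projective space is $[v]$.

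A super-linearization of~\eqref{eq:sys} consists of a map $\varphi:\R^n\to\R^m$, whose entries are the observables, and an affine control system on $\R^{n+m}$. For every input, the solution of the latter from $(x_0,\varphi(x_0))$ must project onto the solution of~\eqref{eq:sys} from $x_0$. We call the system \emph{balanced} if $\varphi$ can be chosen polynomial of degree at most $\deg h$.

Let $r$ be the dimension of the real span of the entries of $h$, and write
$$h=Gp,\qquad G\in\R^{n\times r},\qquad p:\R^n\to\R^r .$$
Then $G$ has rank $r$ and the entries of $p$ are linearly independent. We call them the visible observables; $r$ is the rank invariant of~\cite{visible}.

Let $\cR$ be the smallest $A$-invariant subspace containing $B$ and the columns of $G$, and let $w$ be linear coordinates on $\R^n/\cR$. Then $\dot w=A_0w$ for a constant matrix $A_0$, and $w$ is a maximal set of linear coordinates with linear autonomous dynamics. We say that the system \emph{has an autonomous linear part} if $\cR\neq\R^n$. A rational function is constant along $\cR$ if and only if it lies in $\R(w)$. Polynomials are linearly dependent on the generic coset of $\cR$ if and only if they are linearly dependent over $\R(w)$.

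We need one result from the literature.

\begin{theorem}[Gordan and Noether; Prop.~5.1, Th.~5.2 and Th.~5.3 in~\cite{dbhess}]\label{th:gn}
If a polynomial map $v:\C^3\to\C^3$ satisfies $dv\,v=0$, then its entries are linearly dependent over $\C$.
\end{theorem}

The same holds over any field of characteristic zero, since the subfield generated by the coefficients of $v$ embeds in $\C$.

\section{Statement of the main results}

\begin{definition}[Strongly balanced system]
System~\eqref{eq:sys} is \emph{strongly balanced} if
\begin{equation}\label{eq:sb}
\cL_h\cL_{Ax}^j\,p=0\quad\mbox{and}\quad\cL_B\cL_{Ax}^j\,p=0\qquad\mbox{for all }j\ge0 .
\end{equation}
\end{definition}

Equivalently, $p(x(t))=p(e^{tA}x(0))$ along every trajectory.

\begin{proposition}\label{prop:bal}
A strongly balanced system is balanced. The converse holds if $r=1$ or if $h$ is homogeneous.
\end{proposition}

The case $r=1$ is due to Belabbas~\cite{canon}. We now describe the canonical forms.

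\begin{definition}[Cascade forms]\label{def:cascade}
A \emph{linear cascade form} of length $k$ is a real birational change of variables $x\mapsto(\xi_0,\dots,\xi_k)$, where the blocks $\xi_i$ may be empty, with the following properties. We write $\xi_{<i}:=(\xi_0,\dots,\xi_{i-1})$, and all coefficients are rational functions.
\begin{enumerate}
\item $\xi_0=w$, and $\xi_i=L_i(\xi_{<i})\,x$ for $1\le i\le k$, with $L_k$ constant.
\item The dynamics reads
\begin{equation}\label{eq:cascade}
\begin{cases}
\dot\xi_0=A_0\xi_0,\\
\dot\xi_i=A_i(\xi_{<i})\,\xi_i+D_i(\xi_{<i}),& 1\le i<k,\\
\dot\xi_k=A_k(\xi_{<k})\,\xi_k+D_k(\xi_{<k})+L_kBu .
\end{cases}
\end{equation}
\item The visible observables are functions of $\xi_{<k}$, and $\cL_h\xi_{<k}=\cL_B\xi_{<k}=0$.
\end{enumerate}
A \emph{quadratic cascade form} is defined in the same way, except that $\xi_1$ is a single function $Q\in\R(w)[x]$ of degree two on the generic coset of $\cR$.
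\end{definition}

Item~3 says that neither the nonlinear term nor the control acts on the variables on which the nonlinear term depends. A linear cascade form of length one is the canonical form of~\cite{canon}. System~\eqref{eq:two} has a linear cascade form of length two, and~\eqref{eq:three} has a quadratic one.

\begin{theorem}\label{th:main}
Let $r\le3$. System~\eqref{eq:sys} is strongly balanced if and only if one of the following holds:
\begin{enumerate}
\item it has a linear cascade form of length at most $r$;
\item $r=3$ and it has a quadratic cascade form of length four.
\end{enumerate}
In particular, if $h$ is homogeneous and $r\le 3$, these are exactly the systems with a balanced super-linearization.
\end{theorem}

\begin{theorem}\label{th:linpart}
A strongly balanced system has an autonomous linear part if $r\le2$, or if $r=3$ and $h$ is homogeneous.
\end{theorem}

The next result shows the limits of these statements.

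\begin{proposition}\label{prop:sharp}
There exist:
\begin{enumerate}
\item a strongly balanced system with $r=3$ that has no autonomous linear part and no linear cascade form;
\item a strongly balanced system with $r=4$ that has neither cascade form, of any length;
\item a balanced system with $r=2$ that has no autonomous linear part;
\item a super-linearizable system with $r=2$ and $h$ homogeneous that has no autonomous linear part.
\end{enumerate}
The statements about cascade forms in items~1 and~2 remain true if $h$ is required to be homogeneous.
\end{proposition}

\section{Proof of the main results}

\begin{proof}[Proof of Proposition~\ref{prop:bal}]
The entries of the maps $\cL_{Ax}^jp$ span a space of polynomials of degree at most $d:=\deg h$. Under~\eqref{eq:sb}, the time derivative acts on this space as $\cL_{Ax}$. A basis of it therefore gives a balanced super-linearization.

Conversely, let the system be balanced and take $u$ constant. Then $x(t)$ is the sum of a polynomial of degree at most $d$ in $x(0)$, independent of $u$, and a term independent of $x(0)$. The same is true of all time derivatives of $h=\dot x-Ax-Bu$ at $t=0$, and hence of those of $p$. Suppose that~\eqref{eq:sb} holds for all exponents below $j$. Then the $j$th derivative of $p$ is $\psi:=\cL_{Ax}^jp$, and the next one is $\cL_{Ax}\psi+\cL_h\psi+u\cL_B\psi$. Thus $\cL_B\psi$ is constant and $\deg\cL_h\psi\le d$.

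Since $\psi$ has no linear term, $\cL_B\psi=0$. If $h$ is homogeneous, then $\cL_h\psi$ is homogeneous of degree $2d-1>d$, so it vanishes. If $r=1$, we argue as in~\cite{canon}: $\cL_h\psi=p\,\cL_G\psi$, so $\cL_G\psi$ is constant and hence zero.
\end{proof}

Until the proof of Theorem~\ref{th:main}, the system is strongly balanced, $r\le3$ and $B=0$. Write $p=qv$, where $q$ is a scalar polynomial and the entries of $v$ are coprime. For a function $F$, set
$$F_t(x):=F(e^{tA}x),\qquad \Gamma_t:=e^{-tA}G .$$
The columns of the matrices $\Gamma_t$, $t\in\R$, span $\cR$. For a subspace $E\subseteq\R(x)^r$, let
$$\gen{E}:=\Span_{\R(x)}\{\Gamma_t\,a_t: a\in E,\ t\in\R\}\subseteq\R(x)^n .$$
This is the smallest space of vector fields that contains $GE$ and is invariant under the flow of $Ax$. We write $\gen v$ for $\gen{\R(x)v}$.

Theorems~\ref{th:main} and~\ref{th:linpart} will follow from the next result.

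\begin{proposition}\label{prop:main}
One of the following holds.
\begin{enumerate}
\item[(I)] There is a chain $\R(x)^r=E^0\supsetneq\dots\supsetneq E^{k-1}=\R(x)v$ in which each $E^i$, $i\ge1$, has a basis whose entries are constant along $\gen{E^{i-1}}$.
\item[(II)] $r=3$, and there are $e\in\R(w)^3$ and $Q\in\R(w)[x]$, of degree two on the generic coset of $\cR$, such that, with $E:=\Span\{v,e\}$:
\begin{enumerate}
\item[(a)] $dQ\,Ge=1$ and $dQ\,Gv=0$;
\item[(b)] $\R(w,Q)$ is invariant under $F\mapsto F_t$, and $\cL_{Ax}Q\in\R(w)\,Q+\R(w)$;
\item[(c)] $E$ has a basis over $\R(w,Q)$, but not over $\R(w)$;
\item[(d)] for generic $x$, the function $Q$ is affine on the affine space $x+\gen E(x)$.
\end{enumerate}
\end{enumerate}
\end{proposition}

The proof compares the nonlinear term at three times $s,t,\tau$. Let $\K$ be the fraction field of the ring of polynomials in $x$ whose coefficients are real analytic functions of $(s,t,\tau)\in\R^3$. Identities and ranks are understood over $\K$. In particular, \emph{an identity remains true when the times are permuted}. Set
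$$\nabla_tF:=dF\,\Gamma_t,\qquad X_tF:=(\nabla_tF)\,v_t,$$
and call $x+\Gamma_t\R^r$ a \emph{$t$-coset}. Since $\nabla_t(F_s)=(\nabla_{t-s}F)_s$, a statement about two times is equivalent to its specialization at $s=0$. Finally, let $U_t:=\K^r/\K v_t$. When we need a basis of $U_t$, we take the classes of the first $r-1$ unit vectors.

\begin{lemma}\label{lem:darboux}
We have $X_tv_s=0$. The matrix $\nabla_tv_s$ thus induces a map $K_{st}:U_t\to U_s$, and
\begin{equation}\label{eq:darboux}
X_\tau K_{st}=-K_{s\tau}K_{\tau t},
\end{equation}
also when some of the times coincide. Moreover, $K_{tt}$ is nilpotent and $\tr(K_{ts}K_{st})=0$.
\end{lemma}

\begin{proof}
Expanding in $s$, condition~\eqref{eq:sb} gives $dp_s\,Gp=0$. Shifting time, $dp_s\,\Gamma_tp_t=0$. The case $s=t$ shows that the integral curves of $\Gamma_tp_t$ are straight lines, and $p_s=q_sv_s$ is constant on them. If a product of polynomials in one variable is a nonzero constant, so is each factor. Hence $X_tv_s=0$.

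Applying $\nabla_t$ to $dv_s\,\Gamma_\tau v_\tau=0$ gives $X_\tau(\nabla_tv_s)=-(\nabla_\tau v_s)(\nabla_tv_\tau)$, which implies~\eqref{eq:darboux}. In particular,
$$X_t^j(\nabla_tv_t)=(-1)^jj!\,(\nabla_tv_t)^{j+1}.$$
The left-hand side is the $j$th derivative of a polynomial along the line $x+\varepsilon\Gamma_tv_t(x)$, so it vanishes for large $j$. Thus $K_{tt}$ is nilpotent. Applying $X_s$ to $\tr K_{tt}=0$ gives the last claim.
\end{proof}

Equation~\eqref{eq:darboux} is a matrix version of Darboux's classical equations for rotation coefficients. Since $X_tv_s=0$, the derivations $X_t$ commute. We write $\deg_tF$ for the degree in $\varepsilon$ of $F(x+\varepsilon\Gamma_tv_t(x))$; for a fraction, this is the degree of the numerator minus that of the denominator.

Let $\rho$ be the rank of $K_{st}$. It is the generic rank of the map $[v_s]$ restricted to a $t$-coset.

In the next three lemmas, $r=3$. Apply Theorem~\ref{th:gn} to $v$, viewed as a polynomial map in three variables along the columns of $G$, over the field generated by the remaining variables. We obtain a polynomial row vector $\lambda$ with coprime entries such that
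\begin{equation}\label{eq:lambda}
\lambda_tv_t=0,\qquad\nabla_t\lambda_t=0 .
\end{equation}

\begin{lemma}\label{lem:rankone}
Let $\Lambda_{st}\subset U_s$ be a line depending on $x$, $s$ and $t$. Let $P_{st}:U_t\to U_s$ be maps, with entries algebraic over $\K$, that have image $\Lambda_{st}$ and kernel $\Lambda_{ts}$. If $X_\tau P_{st}=-P_{s\tau}P_{\tau t}$, then $\Lambda_{st}$ does not depend on $t$.
\end{lemma}

\begin{proof}
Applying $X_\tau$ to $\det P_{st}=0$ gives $\tr\big(\adj(P_{st})P_{s\tau}P_{\tau t}\big)=0$. The three factors have rank one, so two cyclically consecutive factors have product zero. The adjugate has kernel $\Lambda_{st}$ and image $\Lambda_{ts}$. Hence $\Lambda_{s\tau}=\Lambda_{st}$, or $\Lambda_{\tau t}=\Lambda_{\tau s}$, or $\Lambda_{ts}=\Lambda_{t\tau}$. These identities differ only by a permutation of the times.
\end{proof}

\begin{lemma}\label{lem:span}
Suppose that the values of $v_s$ on a generic $t$-coset span $\R^3$. If $\nabla_tF=0$ and $X_sF=0$, then $\nabla_sF=0$. Moreover, $K_{tt}\neq0$.
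\end{lemma}

\begin{proof}
The row $\nabla_sF$ is constant on $t$-cosets and annihilates $v_s$, so it is zero. If $K_{tt}=0$, this applies to the ratios of the entries of $v_t$ and gives $K_{ts}=0$. Then $\rho=0$, contrary to the hypothesis.
\end{proof}

The following lemma is the main step. We show that when $K_{st}$ is invertible, it contains a rank-one part that again satisfies~\eqref{eq:darboux}.

\begin{lemma}\label{lem:key}
Suppose that $\rho=2$. Then $\ker K_{tt}=\ker\lambda_t/\K v_t$ and $X_t^2\lambda_s=0$. Moreover, there is a polynomial row vector $\nu$, not proportional to $\lambda$, such that $\nu v=0$ and
\begin{equation}\label{eq:nu}
0\ne X_t\lambda_s\in\K\,\nu_s,\qquad \lambda_s\nabla_tv_s\in\K\,\nu_t .
\end{equation}
\end{lemma}

\begin{proof}
Equip $U_t$ with the alternating form $\{a,b\}:=\det(v_t,a,b)$, which is constant for the derivations $X$. Write $a\otimes b$ for the map $y\mapsto\{b,y\}\,a$, so that $(a\otimes b)(a'\otimes b')=\{b,a'\}\,a\otimes b'$. Define $\ell_t\in U_t$ by $\lambda_t=\{\ell_t,\cdot\}$.

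\step{Step 1: one time.}
By Lemma~\ref{lem:span}, $K_{tt}\ne0$. It is nilpotent, and by~\eqref{eq:lambda} its image lies in $\ker\lambda_t$. Hence $K_{tt}=\kappa_t\,\ell_t\otimes\ell_t$ with $\kappa\neq0$. Since
$$\det\big(v_t,a,(\nabla_tv_t)b\big)=-\kappa_t(\lambda_ta)(\lambda_tb)$$
and the entries of $\lambda$ are coprime, $\kappa$ is a polynomial. From~\eqref{eq:darboux} and $K_{tt}^2=0$,
\begin{equation}\label{eq:derivs}
X_tK_{ss}=-K_{st}K_{ts},\qquad X_t^2K_{ss}=2K_{st}K_{tt}K_{ts},\qquad X_t^3K_{ss}=0 .
\end{equation}
The last identity gives $\deg_t\kappa_s+2\deg_t\lambda_s\le2$. By the first, $X_tK_{ss}$ is invertible, so $X_t\lambda_s$ is not a multiple of $\lambda_s$. Therefore $\deg_t\lambda_s=1$ and $X_t\kappa_s=0$.

Adjoin square roots of $\kappa_s,\kappa_t,\kappa_\tau$ to $\K$. They are constant for the derivations $X$, so we may absorb them into $\ell_s,\ell_t,\ell_\tau$. Then $K_{tt}=\ell_t\otimes\ell_t$. Set
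$$m_{st}:=X_t\ell_s,\qquad\omega_{st}:=\{\ell_s,m_{st}\}\neq0 .$$

\step{Step 2: two times.}
The first two identities in~\eqref{eq:derivs} become
\begin{equation}\label{eq:twotimes}
m_{st}\otimes\ell_s+\ell_s\otimes m_{st}=-K_{st}K_{ts},\qquad
m_{st}\otimes m_{st}=K_{st}(\ell_t\otimes\ell_t)K_{ts}.
\end{equation}
Comparing images in the second, we get $K_{st}\ell_t=-\beta_{st}m_{st}$ for some $\beta_{st}\ne0$. Applying the first to $\ell_s$ gives $K_{st}m_{ts}=-\omega_{st}\beta_{ts}^{-1}\ell_s$. Applying it to $m_{st}$ then gives $\omega_{st}=-\omega_{ts}$. Applying the second to $\ell_s$ gives $\beta_{st}\beta_{ts}=1$. We now know $K_{st}$ on the basis $\ell_t,m_{ts}$ of $U_t$, and find
\begin{equation}\label{eq:split}
K_{st}=\beta_{st}(T_{st}+P_{st}),\qquad T_{st}:=\ell_s\otimes\ell_t,\qquad P_{st}:=\omega_{ts}^{-1}\,m_{st}\otimes m_{ts}.
\end{equation}
In particular,
\begin{equation}\label{eq:left}
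\{\ell_s,K_{st}\,\cdot\,\}=-\beta_{st}\{m_{ts},\cdot\,\}.
\end{equation}

\step{Step 3: $X_\tau\beta_{st}=0$.}
Restrict to a generic line $x+\varepsilon\Gamma_\tau v_\tau(x)$. On it, the entries of $K_{st}$, $K_{ts}$ and $\ell_t$ are polynomials in $\varepsilon$. So $\beta_{st}m_{st}=-K_{st}\ell_t$ is polynomial. By~\eqref{eq:left} with $s$ and $t$ exchanged, so is $\beta_{st}^{-1}m_{st}$. Every zero or pole of $\beta_{st}$ is thus a zero of the vector $m_{st}$. Since $X_\tau^2m_{st}=X_tX_\tau^2\ell_s=0$, there is at most one such point $\varepsilon_0$. Hence $\beta_{st}$ is a constant multiple of $(\varepsilon-\varepsilon_0)^j$, where $j=\deg_\tau\beta_{st}$. Exchanging $s$ and $t$ shows that $j=\deg_\tau\beta_{ts}$, since the square roots have degree zero. As $\beta_{st}\beta_{ts}=1$, we get $j=0$.

\step{Step 4: three times.}
Direct multiplication gives
$$T_{s\tau}T_{\tau t}=0,\qquad T_{s\tau}P_{\tau t}+P_{s\tau}T_{\tau t}=-\ell_s\otimes m_{t\tau}-m_{s\tau}\otimes\ell_t=-X_\tau T_{st}.$$
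With $\gamma:=\beta_{s\tau}\beta_{\tau t}\beta_{ts}$, equation~\eqref{eq:darboux} therefore reads
\begin{equation}\label{eq:P}
X_\tau P_{st}=(\gamma-1)X_\tau T_{st}-\gamma\,P_{s\tau}P_{\tau t}.
\end{equation}
Write the same equation with $s$ and $t$ exchanged, which replaces $\gamma$ by $\gamma^{-1}$, and apply the flip $a\otimes b\mapsto b\otimes a$. The flip sends $T_{ts}$ to $T_{st}$, sends $P_{ts}$ to $-P_{st}$, and sends $P_{t\tau}P_{\tau s}$ to $-P_{s\tau}P_{\tau t}$. Adding the result to~\eqref{eq:P}, we obtain
$$(\gamma+\gamma^{-1}-2)\,X_\tau T_{st}=(\gamma-\gamma^{-1})\,P_{s\tau}P_{\tau t}.$$
The map $X_\tau T_{st}$ has rank two, while the right-hand side has rank at most one. Hence $\gamma=1$, and~\eqref{eq:P} becomes $X_\tau P_{st}=-P_{s\tau}P_{\tau t}$.

By Lemma~\ref{lem:rankone}, the direction of $m_{st}$, and thus that of $X_t\lambda_s$, does not depend on $t$. Take $\nu:=X_{t_0}\lambda$ for a generic real number $t_0$. This gives the first part of~\eqref{eq:nu}, and~\eqref{eq:left} gives the second. Finally, $\nu v=X_{t_0}(\lambda v)=0$.
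\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
If $r=1$, then (I) holds with $k=1$. If $r\geq2$ and $\rho=0$, then $[v]$ is constant along $\cR$, and (I) holds with $k=2$. This covers $r=2$, since $K_{st}$ is then a scalar and $K_{ts}K_{st}=0$ by Lemma~\ref{lem:darboux}. We thus take $r=3$.

\step{The case $\rho=1$.}
Since $\tr(K_{ts}K_{st})=0$, one of the products $K_{ts}K_{st}$ and $K_{st}K_{ts}$ vanishes, and by symmetry both do. So the image of $K_{st}$ is the kernel of $K_{ts}$. By Lemma~\ref{lem:rankone}, there is a plane $E\subset\R(x)^3$ containing $v$ such that $K_{st}$ has image $E_s/\K v_s$ and kernel $E_t/\K v_t$. The statement about the kernel says that $[v]$ is constant along $\gen E$. The statement about the image says that $[v]$ has rank one on a generic coset of $\cR$. It thus maps this coset into an irreducible plane curve.

Suppose that the curve is not a line. By~\eqref{eq:lambda}, $[v_t]$ maps a generic $t$-coset into the intersection of such a curve with a line, which is finite. So $K_{tt}=0$. On the other hand, $[v_s]$ is not constant on a generic $t$-coset, so its values there are Zariski dense in such a curve and span $\R^3$. This contradicts Lemma~\ref{lem:span}.

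Hence $\mu v=0$ for a nonzero row $\mu$ over $\R(w)$. Then $\mu\nabla_tv=0$, so $E=\ker\mu$. Thus (I) holds with $k=3$ and $E^1=E$.

\step{The case $\rho=2$.}
Now the values of $[v_s]$ on a generic $t$-coset are Zariski dense in the projective plane. Let $\nu$ be as in Lemma~\ref{lem:key}, and consider the bilinear form
$$S_{st}(a,b):=\big(d\lambda_s\,\Gamma_tb\big)\,a .$$
It is constant on $s$-cosets by~\eqref{eq:lambda}. So is the second derivative $\nabla_t\nabla_t\lambda_s$, which vanishes on $(v_t,v_t)$ because $X_t^2\lambda_s=0$. By density, $\nabla_t\nabla_t\lambda_s=0$, so $S_{st}$ is constant on $t$-cosets as well. By~\eqref{eq:lambda} and~\eqref{eq:nu},
\begin{equation}\label{eq:S}
S_{st}(\cdot,v_t)=X_t\lambda_s\in\K\,\nu_s,\qquad S_{st}(v_s,\cdot)=-\lambda_s\nabla_tv_s\in\K\,\nu_t .
\end{equation}

\step{Step 1: a field of common invariants.}
Let $\cC$ be the field of all $F\in\R(x)$ such that $\nabla_tF$ is a multiple of $\lambda_t$ for all $t$. It contains $\R(w)$ and is invariant under $F\mapsto F_t$ and under $\cL_{Ax}$.

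The ratios of the entries of $\nu$ lie in $\cC$. Indeed, $\nu$ is proportional to $S_{0t}(\cdot,v_t)$, the form $S_{0t}$ is constant on $t$-cosets, and $[v_t]$ is constant along $\Gamma_t\ker\lambda_t$ by Lemma~\ref{lem:key}. Also, $[\nu]$ is not constant on a generic $t$-coset, because $\nu v=0$ and the values of $v$ there span $\R^3$. In particular, $\cC\ne\R(w)$.

Any two elements of $\cC$ have proportional differentials along $\cR$. To see this, write $\nabla_tF=\phi(t)\lambda_t$. The symmetry of second derivatives gives
$$\phi(0)\,S_{0t}(a,b)=\phi(t)\,S_{t0}(b,a)\qquad\mbox{for } a\in\ker\lambda,\ b\in\ker\lambda_t .$$
Take $a=v$ and $b\notin\ker\nu_t$. Then $S_{t0}(b,a)\ne0$, so $\phi(t)$ equals $\phi(0)$ times a factor that does not depend on $F$.

\step{Step 2: the vector $e$.}
By Step~1, $[\nu]$ maps a generic coset of $\cR$ into an irreducible curve. On a generic $t$-coset, $[\nu]=[S_{0t}(\cdot,v_t)]$ is nonconstant, and it lies in a line because $v_t$ stays in the fixed plane $\ker\lambda_t$. The curve is therefore a line, and $\nu e=0$ for a nonzero $e\in\R(w)^3$. As $\rho\neq0$, the vectors $e$ and $v$ are independent. So $E:=\Span\{v,e\}$ equals $\ker\nu$, and $\lambda e\neq0$.

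The function $\lambda e$ is annihilated by $\nabla_0$ and by $X_t$. By Lemma~\ref{lem:span} it lies in $\R(w)$, and we rescale $e$ so that $\lambda e=1$. Then $S_{st}(e_s,\cdot)=0$. By~\eqref{eq:S}, the row $S_{st}(\cdot,e_t)$ annihilates $v_s$. It is constant on $t$-cosets, so it vanishes too. Since also $S_{st}(v_s,v_t)=0$, we have
\begin{equation}\label{eq:iso}
S_{st}(e_s,\cdot)=0,\qquad S_{st}(\cdot,e_t)=0,\qquad S_{st}(E_s,E_t)=0 .
\end{equation}

\step{Step 3: the function $Q$.}
For real $t$, let $\delta_t$ be the derivative along $\Gamma_te_t$. These derivations commute with each other and with every $\nabla_s$, and they annihilate every $\lambda_s$ by~\eqref{eq:iso}. Hence they preserve $\cC$. For $F\in\cC$, we have $\nabla_tF=(\delta_tF)\lambda_t$.

By Step~1, there is a rational one-form $\theta$ along $\cR$ such that $dF=(\delta_0F)\,\theta$ along $\cR$ for all $F\in\cC$. It is closed, because $\delta_0F\in\cC$ and so $d(\delta_0F)$ is a multiple of $\theta$. Put $\sigma(t):=\theta\,\Gamma_te_t$. Then $\theta\,\Gamma_t=\sigma(t)\lambda_t$ and
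$$\delta_tF=\sigma(t)\,\delta_0F\qquad\mbox{for all }F\in\cC ,$$
so $\sigma(t)\in\cC$. Apply $\delta_0$ to this identity and compare with the same identity for $\delta_0F$. We get $\delta_0\sigma(t)=0$, and thus $\sigma(t)\in\R(w)$. The coefficients of $\theta$ therefore lie in $\R(w)[x]$. Integrating, we obtain $Q\in\R(w)[x]$ with
$$\nabla_tQ=\sigma(t)\lambda_t,\qquad\sigma(0)=1 .$$
This proves (a). Since $\delta_0Q=1$, the function $Q$ is part of a polynomial coordinate system on the cosets of $\cR$, over $\R(w)$. Every element of $\cC$ has differential proportional to $dQ$ along $\cR$, so $\cC=\R(w,Q)$. This proves (c) and the first part of (b).

\step{Step 4: $Q$ is quadratic.}
Fix a generic coset of $\cR$. On it, $\gen E$ depends only on the value $c$ of $Q$; call it $\cR(c)$. The Hessian of $Q$ takes the value $\sigma(s)S_{st}(a,b)$ on $(\Gamma_sa,\Gamma_tb)$. By~\eqref{eq:iso}, it vanishes on $\cR(c)\times\cR(c)$ at the points where $Q=c$. Translation along $Ge$ adds an arbitrary constant to $Q$ and does not change the Hessian. Hence, for generic $c$, the Hessian vanishes on $\cR(c)\times\cR(c)$ at \emph{every} point of the coset. This proves (d).

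Each plane $E_t$ varies with $c$, so $\cR(c)+\cR(c')=\cR$ for generic $c,c'$. Of any three vectors in $\cR(c)\cup\cR(c')$, two lie in the same subspace. All third derivatives of $Q$ along $\cR$ therefore vanish. As $S_{0t}\neq0$, the degree of $Q$ is exactly two. Finally, $\cL_{Ax}Q$ lies in $\R(w,Q)$ and is a polynomial of degree at most two on the cosets of $\cR$. It is thus affine in $Q$, which completes the proof of (b).
\end{proof}

It remains to turn Proposition~\ref{prop:main} into coordinates. Call a tuple $\xi$ of algebraically independent rational functions an \emph{affine fibration}, with direction $\cS:=\ker d\xi\subseteq\R(x)^n$, if:
\begin{itemize}
\item $\cS$ has a basis over $\R(\xi)$, and $x\in\R(\xi)^n+\cS$;
\item $\cS$ contains $h$ and is invariant under the flow of $Ax$.
\end{itemize}
For example, $w$ is an affine fibration with direction $\cR$. In general, choose constant linear forms $z$ that restrict to a basis of the dual of $\cS$. Then
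\begin{equation}\label{eq:param}
x=x^\circ(\xi)+N(\xi)\,z
\end{equation}
with $x^\circ$ and $N$ rational. So $(\xi,z)$ are birational coordinates, and $\R(\xi)$ is the field of all rational functions constant along $\cS$. It is invariant under $F\mapsto F_t$ and under $\cL_{Ax}$.

\begin{lemma}\label{lem:step}
Let $\xi$ be an affine fibration with direction $\cS$. Let $\cS'\subseteq\cS$ contain $h$, be invariant under the flow of $Ax$, and have a basis over $\R(\xi)$. Let the rows of a matrix $L$ over $\R(\xi)$ complete a basis of the annihilator of $\cS$ to one of the annihilator of $\cS'$, and set $\xi':=Lx$. Then $(\xi,\xi')$ is an affine fibration with direction $\cS'$, and $\dot\xi'=A'(\xi)\xi'+D'(\xi)$.
\end{lemma}

\begin{proof}
On $\cS$ we have $d\xi'=L$. So the entries of $(\xi,\xi')$ are independent and $\ker d(\xi,\xi')=\cS'$. If a row $M$ over $\R(\xi)$ annihilates $\cS$, then $Mx\in\R(\xi)$. The space $x+\cS'$ is therefore cut out by linear equations over $\R(\xi,\xi')$, and has a point over this field.

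By the invariance of $\cS'$, the rows of $\cL_{Ax}L+LA$ annihilate $\cS'$. Hence $\cL_{Ax}L+LA=A'L+M$, where $A'$ and $M$ are matrices over $\R(\xi)$ and $M\cS=0$. Since $\cL_h\xi'=0$, we get $\dot\xi'=A'\xi'+Mx$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
In a cascade form, the field $\R(\xi_{<k})$ contains the entries of $p$, is invariant under $\cL_{Ax}$, and is annihilated by $\cL_h$ and $\cL_B$. This gives~\eqref{eq:sb}.

Conversely, let the system be strongly balanced, and assume first that $B=0$. It suffices to construct blocks $\xi_{<k}$ of the required kind that form an affine fibration with direction $\gen v$. Indeed, $p$ is constant along $\gen v$, so it is then a function of $\xi_{<k}$. By~\eqref{eq:param}, the last block $\xi_k:=z$ has dynamics that is affine over $\R(\xi_{<k})$.

In case (I), start from $\xi_0=w$ and apply Lemma~\ref{lem:step} successively to $\gen{E^1},\dots,\gen{E^{k-1}}$. At each step $E^i$ has a basis over the field obtained so far. So does $\gen{E^i}$, because that field is invariant under $F\mapsto F_t$. We obtain a linear cascade form of length $k\le r$.

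In case (II), set $\xi_0:=w$ and $\xi_1:=Q$. By (a) and (b), $\dot Q$ is affine in $Q$ over $\R(w)$. By (b) and (c), $\gen E$ has a basis over $\R(w,Q)$. Let the rows of a matrix $L$ over this field complete a basis of the annihilator of $\cR$ to one of the annihilator of $\gen E$, and set $\xi_2:=Lx$. As in the proof of Lemma~\ref{lem:step}, $\dot\xi_2$ is affine in $\xi_2$ over $\R(w,Q)$, and the affine space $x+\gen E$ is defined over $\R(w,Q,\xi_2)$. By (a) and (d), $Q$ restricts to a nonconstant affine function on this space, with coefficients in the same field. Fixing its value adds one linear equation. Hence $(w,Q,\xi_2)$ is an affine fibration with direction
$$\cS:=\gen E\cap\ker dQ .$$
By (a), $\R(x)v=\{a\in E: Ga\in\cS\}$. So this line, and with it $\gen v$, has a basis over $\R(w,Q,\xi_2)$. Lemma~\ref{lem:step} with $\cS'=\gen v$ provides $\xi_3$, and we obtain a quadratic cascade form of length four.

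For general $B$, let $\mathcal B:=\Span\{A^jB: j\ge0\}$. The second condition in~\eqref{eq:sb} gives $dp\;e^{tA}B=0$ for all $t$, so $p$ is constant along $\mathcal B$. The system thus induces an uncontrolled system on $\R^n/\mathcal B$ with the same variables $w$. If the induced system is linear, then $\cR=\mathcal B$ and we have a linear cascade form of length one. Otherwise it is strongly balanced with at most $r$ visible observables. We take its cascade form and add to the last block linear forms that restrict to coordinates on $\mathcal B$. The map $p$ is constant along $\mathcal B$ and along all the vector fields $\Gamma_tp_t$, so it is still a function of $\xi_{<k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:linpart}]
The quotient $\R^n/\mathcal B$ is nonzero, since $p$ is constant along $\mathcal B$. If the induced system is linear, we are done. Otherwise we replace the system by the induced one, so that $B=0$. Suppose that $\cR=\R^n$, so that $\R(w)=\R$.

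In case (I) with $k=1$, the map $p$ is constant along $\gen v$, which is the whole space. This is impossible. In case (I) with $k\ge2$, the vector $v$ lies in a constant proper subspace $E^1$, although its entries are linearly independent.

In case (II) we have $r=3$, so $v$ is homogeneous by hypothesis, and $e$ is constant. By (c), some ratio of the entries of $v\times e$ is a nonconstant rational function of $Q$. This ratio is homogeneous of degree zero. Hence $Q$ takes finitely many values on a generic line through the origin, and so equals $Q(0)$ on it. This contradicts (a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
In any cascade form, $\R(\xi_{<k})$ is annihilated by all iterated brackets of $Ax$ with $h$. Thus $\xi_{<k}$ is constant along $\gen v$.

\step{Item 1.}
For system~\eqref{eq:three}, the ring $\R[Q,\eta_1,\eta_2]$ contains the entries of $h$, is invariant under $\cL_{Ax}$, and is annihilated by $\cL_h$. So the system is strongly balanced. It has $r=3$ and $\cR=\R^5$. No nonzero constant row annihilates $\gen v$. In a linear cascade form, all blocks but the last would therefore be empty, and $p$ would be constant.

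\step{Item 2.}
Take $x=(a,b,z)\in\R^3\times\R^3\times\R^2$ and $A=\operatorname{diag}(0,1,-1,0,1,-1,1,-1)$. Set
$$Q_1:=z_1+a_1b_2-a_2b_1,\quad Q_2:=z_2+a_1b_3-a_3b_1,\quad c:=Q_1Q_2,\quad\eta:=b-ca .$$
For $g\in\R^3$, the vector field
$$Y_g:=(g,\ cg,\ g_2\eta_1-g_1\eta_2,\ g_3\eta_1-g_1\eta_3)$$
annihilates $Q_1$, $Q_2$ and $\eta$. These five functions are algebraically independent eigenfunctions of $\cL_{Ax}$. Hence $h:=c\,Y_{(1,1,1)}$ defines a strongly balanced system with $r=4$ and $\cR=\R^8$, and $\gen v$ is spanned by the $Y_g$. As in item~1, there is no linear cascade form.

Let $Q$ be a quadratic polynomial annihilated by all $Y_g$. Its quadratic part vanishes on the values of these vector fields, which are Zariski dense in $\{a\times b=0\}$. It is thus a combination of the entries of $a\times b$. After subtracting a combination of $1$, $Q_1$ and $Q_2$, we are left with $\alpha(a_2b_3-a_3b_2)+Mx$ for a constant row $M$. Then $\alpha(g_2\eta_3-g_3\eta_2)+MY_g=0$ for all $g$, which forces $\alpha=0$ and $M=0$. So $Q$ is a combination of $1$, $Q_1$ and $Q_2$.

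It follows that $c,\eta_1,\eta_2,\eta_3$ are algebraically independent over $\R(Q)$, and no nonzero row over $\R(Q)$ annihilates all $Y_g$. In a quadratic cascade form, $p$ would then be a function of $Q$ alone, which it is not.

To make these two examples homogeneous, add a state $x_0$ with $\dot x_0=0$ and replace $h$ by $x_0^{\deg h}h(x/x_0)$. Now $w=x_0$. On a generic hyperplane $x_0=\mathrm{const}$, this is the original system up to a rescaling of $x$ and of $h$. The new system is therefore strongly balanced, and the arguments above apply on that hyperplane.

\step{Item 3.}
For system~\eqref{eq:bad}, $\dot J=0$. The visible observables are $p_1:=2x_2^2-3x_1x_3$ and $p_2:=3x_1J-x_2x_3$. With the hidden observable $p_3:=2x_2J-x_3^2$, we have
$$\dot p_1=-p_2,\qquad\dot p_2=p_3,\qquad\dot p_3=0 .$$
So the system is balanced; replacing $p_1$ by $p_1+p_2$ even makes all three observables cubic. The subspace $\cR$ contains the last two unit vectors and is $A$-invariant, so $\cR=\R^4$.

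\step{Item 4.}
The system $\dot x_1=x_2$, $\dot x_2=x_3+x_1^2$, $\dot x_3=-2x_1x_2$ has $r=2$ and $\cR=\R^3$. It is linear in the variables $(x_1,x_2,x_3+x_1^2)$. The polynomials of degree at most two in these variables include the entries of $x$, and give a super-linearization.
\end{proof}

\section{Summary and outlook}

For strongly balanced systems, we have carried out the classification proposed in~\cite{canon} up to three visible observables. With two, the canonical form of~\cite{canon} survives if one allows a third block and changes of variables whose coefficients depend on earlier blocks. With three, one new mechanism appears, governed by a single quadratic variable. With four, one quadratic variable is no longer enough. In particular, these results describe all balanced systems with a homogeneous nonlinear term and at most three visible observables.

Two questions remain open. First, we have not classified the balanced systems that are not strongly balanced. System~\eqref{eq:bad} shows that they need a different kind of canonical form already for $r=2$. Second, we do not know whether Theorem~\ref{th:linpart} holds for homogeneous $h$ and $r=4$ or $r=5$. It fails for $r=6$: take $A=0$ and $B=0$, and let $x+h$ be de Bondt's homogeneous quasi-translation in dimension six without linear invariants~\cite{db06}.

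\begin{thebibliography}{99}

\bibitem{visible} M.-A. Belabbas. Visible and hidden observables in super-linearization. arXiv:2211.02739, 2022.

\bibitem{canon} M.-A. Belabbas. Canonical forms for polynomial systems with balanced super-linearizations. arXiv:2212.12054, 2022.

\bibitem{bc} M.-A. Belabbas and X. Chen. A sufficient condition for the super-linearization of polynomial systems. \emph{Systems \& Control Letters}, 179, 2023.

\bibitem{db06} M. de Bondt. Quasi-translations and counterexamples to the homogeneous dependence problem. \emph{Proc. Amer. Math. Soc.}, 134:2849--2856, 2006.

\bibitem{db5} M. de Bondt. Homogeneous quasi-translations in dimension 5. arXiv:1501.04845, 2015.

\bibitem{dbhess} M. de Bondt. Quasi-translations and singular Hessians. arXiv:1501.05168, 2015.

\bibitem{carleman} T. Carleman. Application de la th\'eorie des \'equations int\'egrales lin\'eaires aux syst\`emes d'\'equations diff\'erentielles non lin\'eaires. \emph{Acta Math.}, 59:63--87, 1932.

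\bibitem{gn} P. Gordan and M. Noether. \"Uber die algebraischen Formen, deren Hesse'sche Determinante identisch verschwindet. \emph{Math. Ann.}, 10:547--568, 1876.

\bibitem{hb} A. Harshana and M.-A. Belabbas. On the invariance of super-linearization under polynomial automorphisms. arXiv:2503.13849, 2025.

\bibitem{koopman} B. O. Koopman. Hamiltonian systems and transformation in Hilbert space. \emph{Proc. Natl. Acad. Sci.}, 17:315--318, 1931.

\bibitem{shang} X. Shang, M. Haseli, J. Cort\'es and Y. Zheng. On the existence of Koopman linear embeddings for controlled nonlinear systems. arXiv:2602.14537, 2026.

\bibitem{yc} H. Yin and X. Chen. Inverse problem for super-linearization with single observable and diagonalizable principal submatrix. arXiv:2611.20486, 2026.

\end{thebibliography}
\end{document}
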